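# Comparing Indirect and Direct Surveys by Counting Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

A direct survey asks respondents whether they belong to a *hidden population*, while an indirect survey asks how many of their contacts do. Srivastava et al. (2024) showed, under the normal approximation, that the indirect estimate is no more likely than the direct one to exceed any given error, provided that the degrees of the underlying graph do not vary too much. Their proof goes through a closed formula for the variance of a response. We give a shorter proof, with the same hypotheses and threshold, that computes the variance of neither response. We view a direct respondent as an indirect respondent whose contacts all share her status. The degree condition then says that an actual respondent sees, on average, no more *pairs* of hidden people than she does, and the theorem follows. We also bound the error of the normal approximation, and show on an eight-node graph that the theorem is false if the approximation is simply dropped.

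## 1 Introduction

Indirect surveys are used to estimate the size of groups that are hard to question directly, such as drug users or people with an infectious disease (Laga, Bao, and Niu 2021). Each response covers several people, which should make the estimate more precise. Two effects work against this: the contacts of a respondent may resemble one another, and some respondents have many more contacts than others.

The main theorem of Srivastava et al. (2024, Theorem 2) determines when the gain outweighs both effects. It gives a threshold on the degree variance below which indirect reporting is at least as accurate as direct reporting.

Our goals are (i) to *prove this theorem with as little computation as possible*, and (ii) to *explain what its threshold counts*. The results of that paper on temporal smoothing are separate, and we do not revisit them.

### 1.1 Related Work

**The original proof.** Srivastava et al. partition the nodes by degree and compute the first two moments of an indirect response. From these they derive a formula for its variance in terms of four parameters (their Lemma 1). They then express both error probabilities through the error function, suppose that the comparison fails, substitute the variances, and solve for the degree variance. The model and the theorem are theirs. The expected number of hidden pairs, which we use, also appears as a term in their second-moment calculation. We know of no other proof of the theorem.

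**Network and cluster sampling.** Comparisons between network reporting and conventional surveys go back to Sirken (1970); see the review by Kalton and Anderson (1986). The joint effect of correlation and unequal group sizes is familiar from design-effect formulas for clustered data (Eldridge, Ashby, and Kerry 2006), which are again explicit variance computations. Díaz-Aranda et al. (2024) prove tail bounds on random networks for different estimators, which require respondents to report their degrees.

**Tools.** Computing $\mathbb E[X(X-1)]$ by counting pairs of events is a textbook device (Ross 2010, Section 7.3). So is comparing centered normal variables by writing them as multiples of a single one.

### 1.2 Contributions

- We reprove the theorem by comparing the pair count of an indirect response with that of a rescaled direct response (Theorem 1). The hypothesis is exactly this comparison, so the variance formula, the error function, and the algebra that recovers the threshold are not needed.
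- We show that the comparison holds for the true distributions of the estimates up to an additive $O(n^{-1/2})$ term (Theorem 2), and that some error term is necessary (Section 3). The proof of Theorem 1 uses neither fact.

Complete proofs are in Section A.

## 2 Methodology

### 2.1 Latent Graph Formulation

We use the model and notation of Srivastava et al. At time $t$, a finite population $N$ has a hidden subset $H_t$, and we want to estimate $f_t=|H_t|/|N|$. A directed graph on $N$, with self-loops allowed, has an edge $(v,u)$ when $u$ reports on $v$.

Choose a respondent uniformly at random. Let $D$ be her in-degree, with mean $\mu_D>0$ and variance $\sigma_D^2$. List her in-neighbors in random order, and let $I_i$ indicate that the $i$th one is in $H_t$. Her *indirect response* is $X_t=I_1+\dots+I_D$.

**Assumption 1.** *There is a $\phi_t\in[0,1]$ such that*
$$\mathbb E(I_i\mid D)=f_t\quad(i\le D),\qquad \mathbb E(I_iI_j\mid D)=\phi_tf_t\quad(i,j\le D,\ i\ne j).$$

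These are Assumption 1 and Definition 1 of the original paper. They say that ***a neighbor is hidden with probability $f_t$, and a pair of neighbors with probability $\phi_tf_t$***, whatever the degree.

### 2.2 Comparison Against Direct Reporting

The *direct response* $Y_t$ indicates whether the respondent herself is in $H_t$, so it is Bernoulli with mean $f_t$. Let $\bar X_t$ and $\bar Y_t$ each be the average of $n$ independent responses. The two estimates of $f_t$ are $\bar X_t/\mu_D$ and $\bar Y_t$.

Srivastava et al. state their theorem under the convention that the standardized sample means are exactly standard normal (their Lemma 2, motivated by large $n$). We make this convention visible in the notation.

**Definition 1.** *$P_{\mathcal N}$ denotes a probability computed after replacing the sample mean by a normal variable with the same mean and variance. A normal variable of variance zero is a constant.*

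**Theorem 1** (Srivastava et al. 2024, Theorem 2). *Suppose that Assumption 1 holds and that*
$$\phi_t\,\sigma_D^2\le\mu_D(\mu_D-1)(1-\phi_t).\tag{1}$$
*Then, for every $n\ge1$ and every $\lambda>0$,*
$$P_{\mathcal N}\big(|\bar X_t/\mu_D-f_t|>\lambda\big)\le P_{\mathcal N}\big(|\bar Y_t-f_t|>\lambda\big).\tag{2}$$

Condition (1) is the original condition multiplied by $\phi_t$, so that it also makes sense when $\phi_t=0$.

The idea of the proof is to read $\mu_DY_t$ as the indirect response of someone with $\mu_D$ contacts, all sharing her status. (This is only a picture, and $\mu_D$ need not be an integer.) On average she sees as many hidden people as an actual respondent. ***Condition (1) says that, on average, she sees at least as many hidden pairs.*** With equal means, more pairs means more variance.

The next statement transfers the comparison to the true distributions.

**Theorem 2.** *Under the hypotheses of Theorem 1, there is a constant $C$, depending only on the laws of $X_t$ and $Y_t$, such that for every $n\ge1$ and every $\lambda>0$,*
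$$P\big(|\bar X_t/\mu_D-f_t|>\lambda\big)\le P\big(|\bar Y_t-f_t|>\lambda\big)+C/\sqrt n.$$

Since $C$ does not depend on $\lambda$, ***the bound is informative at the scale $\lambda\asymp n^{-1/2}$ of typical errors***.

## 3 Results and Analysis

We check on a small graph that $P_{\mathcal N}$ cannot be replaced by $P$ in (2), however large $n$ is. Let $N=\{1,\dots,8\}$ and $H_t=\{1,2,3,4\}$, with the following edges.

| Respondent | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| In-neighbors | 1 | 2 | 5 | 6 | 1, 2 | 3, 7 | 4, 8 | 5, 6 |
| Indirect response | 1 | 1 | 0 | 0 | 2 | 1 | 1 | 0 |

In each degree class, half of the neighbors are hidden. Of the four pairs of neighbors, exactly one has both members hidden. Assumption 1 therefore holds with $f_t=\phi_t=1/2$. Since $\mu_D=3/2$ and $\sigma_D^2=1/4$, condition (1) reads $1/8\le3/8$.

Take $\lambda=1/2$. The direct estimate lies in $[0,1]$, so its error never exceeds $\lambda$. With probability $8^{-n}$, all $n$ draws select respondent 5. The indirect estimate is then $4/3$, and its error is $5/6$. Hence, for every $n$,
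$$P\big(|\bar X_t/\mu_D-f_t|>\tfrac12\big)\ge8^{-n}>0=P\big(|\bar Y_t-f_t|>\tfrac12\big).$$
The normal convention is thus a necessary part of the original statement.

## 4 Discussion

**Survey Design.** For $f_t>0$, the proof shows that (1) is equivalent to
$$\frac{\mathbb E[X_t(X_t-1)]}{\mathbb E(X_t)}\le\mu_D-1.$$
The left side is the number of other hidden people in the same report, averaged over all mentions of a hidden person. It can be estimated from the responses alone. A designer who knows $\mu_D$ can therefore assess the condition without estimating $\phi_t$ or $\sigma_D^2$.

**Sharpness.** If $f_t>0$ and (1) fails, the comparison of pair counts is strictly reversed, and hence so is (2), for every $\lambda>0$.

**Extension to Degree-Dependent Correlation.** The proof uses Assumption 1 only through two averaged consequences:
$$\mathbb E(X_t)=f_t\mu_D,\qquad \mathbb E[X_t(X_t-1)]\le\phi_tf_t\,\mathbb E[D(D-1)].$$
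Both theorems remain true with these in place of Assumption 1. In particular, the correlation between neighbors may vary with the respondent's degree.

## 5 Conclusions

The degree-variance threshold of Srivastava et al. is the point at which an indirect response and a rescaled direct response contain the same expected number of hidden pairs. Comparing these two counts proves their theorem using only linearity of expectation and the scaling of a normal variable.

## Supplementary Material

## A Proofs

We drop the subscripts $t$ and $D$.

**Proof of Theorem 1.** Let $q(x)=x(x-1)$, which counts the ordered pairs among $x$ objects. Every bounded random variable $W$ satisfies
$$\mathbb E\,q(W)=\operatorname{Var}W+q(\mathbb EW).\tag{3}$$
Adding $\phi\,q(\mu)$ to both sides of (1) therefore turns it into $\phi\,\mathbb E\,q(D)\le q(\mu)$.

The sums $X=\sum_iI_i$ and $q(X)=\sum_{i\ne j}I_iI_j$ have $D$ and $q(D)$ terms, respectively. The variable $\mu Y$ equals $\mu$ with probability $f$ and is $0$ otherwise. So Assumption 1 gives
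$$\mathbb EX=f\mu=\mathbb E(\mu Y),\qquad \mathbb E\,q(X)=f\phi\,\mathbb E\,q(D)\le f\,q(\mu)=\mathbb E\,q(\mu Y).$$

By (3), $\operatorname{Var}X\le\operatorname{Var}(\mu Y)$. Hence the errors $\bar X/\mu-f$ and $\bar Y-f$ have mean zero and standard deviations $a\le b$. Under $P_{\mathcal N}$ they are distributed as $aZ$ and $bZ$ for a standard normal $Z$, and $|aZ|>\lambda$ implies $|bZ|>\lambda$. ∎

**Proof of Theorem 2.** If $\operatorname{Var}X=0$, then $\bar X/\mu=f$ almost surely and there is nothing to prove. Otherwise both responses have positive variance, since $\operatorname{Var}X\le\operatorname{Var}(\mu Y)$. Both are bounded.

We use the Berry–Esseen theorem (Feller 1971, Section XVI.5): for $n$ independent copies of a variable with variance $s^2>0$ and finite third absolute central moment $\rho$, the distribution function of the standardized mean is everywhere within $3\rho/(s^3\sqrt n)$ of the standard normal distribution function. The same bound holds for left limits, because the normal distribution function is continuous.

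Replacing $P_{\mathcal N}$ by $P$ thus changes each side of (2) by at most $6\rho/(s^3\sqrt n)$, where $\rho$ and $s$ belong to the corresponding response. The claim follows from Theorem 1 with $C=6(\rho_X/s_X^3+\rho_Y/s_Y^3)$. ∎
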